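\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\title{Exact SDP Relaxations of QCQPs\\ from Cones Closed under the Jordan Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
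\noindent
We study classes of quadratically constrained quadratic programs (QCQPs) whose semidefinite programming relaxations (SDPRs) are exact for any number of constraints and every right-hand side. Let $\cP$ be a closed convex cone of real symmetric matrices that contains the identity and is closed under $(A,B)\mapsto AB+BA$. Consider homogeneous minimization QCQPs with `$\le$' constraints whose matrices have the form $cI-B$ with $c\in\R$ and $B\in\cP$. We prove that their SDPRs are exact if $\cP$ contains no line, and we determine the worst-case solution rank if it does. In particular, exactness holds when all products of the matrices $B$ that occur have nonnegative trace. This extends the known cycle condition on sign patterns without reference to coordinates. We also prove two converse theorems. For a finite irreducible family of matrix weights, coupling vector blocks whose squared norms have arbitrary coefficients, the SDPR is exact on all networks if and only if the weights preserve proper cones. For a variable in a Euclidean Jordan algebra, with arbitrary linear constraints on its square, we classify the finite families of quadratic forms that keep the SDPR exact.
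\end{abstract}

\section{Introduction}

The semidefinite programming relaxation (SDPR) is the standard source of lower bounds for nonconvex quadratically constrained quadratic programs (QCQPs). For real symmetric matrices $A_0,\ldots,A_m$ and $\delta\in\R^m$, the two problems are
\begin{align}
\zeta(\delta)&=\inf\{x^TA_0x:\ x\in\R^n,\ x^TA_kx\le\delta_k\ (1\le k\le m)\},\label{eq:QCQP}\\
\eta(\delta)&=\inf\{\ip{A_0}{X}:\ X\in\Sym^n_+,\ \ip{A_k}{X}\le\delta_k\ (1\le k\le m)\}.\label{eq:SDPR}
\end{align}
An equality is written as two inequalities, and linear terms are written with an additional variable $x_0$ subject to $x_0^2=1$. The SDPR is \emph{exact} when $\eta(\delta)=\zeta(\delta)$.

Kojima, Kim and Arima \cite{KKA} form the \emph{horizontal connection} of QCQPs in disjoint variables by adding their objective functions and their constraint functions. They show that its SDPR, if solvable, is exact provided that each block has an exact SDPR at every right-hand side with finite SDPR value. Accordingly, we call a set $\cA\subseteq\Sym^n$ \emph{eligible} if $\eta(\delta)=\zeta(\delta)$ for all $m$, all $A_0,\ldots,A_m\in\cA$ and all $\delta$ for which $\eta(\delta)$ is finite. The familiar classes whose exactness does not depend on $\delta$ are
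\begin{description}
\item[(a)] convex QCQPs,
\item[(b)] QCQPs whose off-diagonal entries satisfy a sign condition on every edge and cycle of their sparsity graph \cite{Zhang,KimKojima,SL},
\item[(c)] separable homogeneous QCQPs with few constraints \cite{HP,KKA},
\item[(d)] quadratic matrix programs with sufficiently many columns \cite{Beck,WK}.
\end{description}
The blocks in \cite{KKA}, and the local subproblems in its sequel on sparse QCQPs \cite{KKA2}, are drawn from known classes of this kind. Two questions remain. Which further eligible classes exist? And which cross terms between blocks can be added to a horizontal connection without losing exactness?

Up to a change of signs of the variables, class (b) consists of the matrices $cI-B$ with $B$ entrywise nonnegative. Our first theorem shows that only two properties of the nonnegative matrices matter: they can be multiplied, and they contain no line.

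Write $A\circ B=(AB+BA)/2$. We call a closed convex cone $\cP\subseteq\Sym^n$ \emph{multiplicative} if $I\in\cP$ and $A\circ B\in\cP$ for all $A,B\in\cP$. Its associated class is
\[
\cZ(\cP)=\operatorname{cl}\{cI-B:\ c\in\R,\ B\in\cP\}.
\]
For $\cA\subseteq\Sym^n$, let $r(\cA)$ be the least $r\ge1$ such that every solvable SDPR with matrices in $\cA$ has an optimal solution of rank at most $r$.

\begin{theorem}\label{thm:main}
Let $\cP\subseteq\Sym^n$ be a multiplicative cone.
\begin{description}
\item[(i)] If $\cP$ contains no line, then $\cZ(\cP)$ is eligible.
\item[(ii)] In general, $\cP\cap(-\cP)$ is a Jordan algebra. Let $J_1,\ldots,J_s$ be its simple ideals, $d_i$ the rank of the algebra $J_i$, and $n_i$ the matrix rank of its unit. Then
\[
r(\cZ(\cP))=\max\left\{1,\ \max_{1\le i\le s}\left\lceil\frac{2\dim J_i-d_i}{n_i}\right\rceil\right\},
\]
and $\cZ(\cP)$ is eligible if and only if this number is $1$.
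\end{description}
\end{theorem}

Unlike the bound of Pataki \cite{Pataki} behind class (c), this formula does not involve $m$. The theorem implies that \emph{every} full-dimensional multiplicative cone other than $\Sym^n$ gives an eligible class. It also implies exactness whenever $A_k=c_kI-B_k$ and all products of the $B_k$ have nonnegative trace (Corollary~\ref{cor:trace}). Class (b) is a special case of (i). The homogeneous form of class (d), with at least as many columns as rows, is a special case of (ii).

We turn to the second question. A \emph{coupling scheme} consists of types $p=1,\ldots,\hat p$, dimensions $n^p\ge1$, and finite sets of weights $\cW_{pq}\subseteq\R^{n^p\times n^q}$ with $\cW_{qp}=\{W^T:W\in\cW_{pq}\}$. A \emph{coupled connection} is a QCQP in finitely many blocks $u^i\in\R^{n^{\tau(i)}}$, where the types $\tau(i)$ may repeat, whose objective and constraint functions all have the form
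\begin{equation}\label{eq:coupled}
\sum_i\gamma_i\|u^i\|^2-\sum_{i<j}(u^i)^TW_{ij}u^j .
\end{equation}
Here $\gamma_i\in\R$, and $W_{ij}$ is a nonnegative combination of weights in $\cW_{\tau(i)\tau(j)}$.

The scheme is \emph{irreducible} if any subspaces $R_p\subseteq\R^{n^p}$ that satisfy $WR_q\subseteq R_p$ for all $W\in\cW_{pq}$ are all zero or all full. A reducible scheme splits orthogonally, so its QCQPs are horizontal connections of smaller ones; compare \cite[Remark 2.1]{KKA}. A \emph{walk} $\omega$ from $p_0$ to $p_l$ is a sequence of weights $W_j\in\cW_{p_jp_{j-1}}$ $(1\le j\le l)$. Its product is $W_\omega=W_l\cdots W_1$, and the empty walk has product $I$. A cone is \emph{proper} if it is closed and convex, has interior points and contains no line.

\begin{theorem}\label{thm:network}
For an irreducible coupling scheme, the following are equivalent.
\begin{description}
\item[(i)] Every coupled connection has an exact SDPR at every right-hand side with finite SDPR value.
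\item[(ii)] There are proper cones $K_p\subseteq\R^{n^p}$ with $WK_q\subseteq K_p$ for all $W\in\cW_{pq}$.
\item[(iii)] For each $p$, every nonnegative combination of products of walks from $p$ to $p$ has its spectral radius as an eigenvalue.
\item[(iv)] $-I$ is not a nonnegative combination of products of walks from $1$ to $1$.
\end{description}
\end{theorem}

When all $n^p=1$, condition (iii) says that no closed walk has a negative product. This is the condition of Sojoudi and Lavaei \cite{SL} for real QCQPs, quoted as Theorem~4.2 in \cite{KKA}. Theorem~\ref{thm:network} gives its counterpart for blocks of arbitrary size.

Among proper cones, the cones of squares in Euclidean Jordan algebras give the classes that admit the most equality constraints (Proposition~\ref{prop:equalities}). For these we obtain an explicit solution and a complete converse. Let $V$ be such an algebra, with simple ideals $V_1,\ldots,V_{\hat p}$, and write $x=(x_1,\ldots,x_{\hat p})$. Let $\cL$ be the space of quadratic forms $x\mapsto\ip{a}{x^2}$ with $a\in V$. We write $f(x,y)$ for the symmetric bilinear form of a quadratic form $f$. We call $f$ a \emph{Z-form} if $f(c,c')\le0$ for all orthogonal primitive idempotents $c,c'$.

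\begin{theorem}\label{thm:jordan}
Let $V$ be a Euclidean Jordan algebra.
\begin{description}
\item[(i)] The set of Z-forms contains $\cL$, is eligible, and is contained in no larger eligible set. If $X=\sum_jy_jy_j^T$ solves the SDPR of a QCQP given by Z-forms, then $(\sum_jy_j^2)^{1/2}$ solves the QCQP.
\item[(ii)] For quadratic forms $f_1,\ldots,f_m$ on $V$, the set $\{f_1,\ldots,f_m\}\cup\cL$ is eligible if and only if there are signs $\sigma_p\in\{-1,1\}$ and a set $T$ of indices of ideals of rank two such that
\begin{equation}\label{eq:normal}
f_k(\sigma_1x_1,\ldots,\sigma_{\hat p}x_{\hat p})
=g_k\bigl((x_p)_{p\notin T}\bigr)+\sum_{p\in T}\bigl(\alpha_{kp}\det x_p+\ip{a_{kp}}{x_p^2}\bigr)
\end{equation}
for every $k$, with Z-forms $g_k$, numbers $\alpha_{kp}\ge0$ and elements $a_{kp}\in V_p$.
\end{description}
\end{theorem}

Ideals of rank one give class (b). On an ideal of rank two, the Z-forms are convex quadratic forms modulo $\cL$, and class (a) is a scaling limit (Example~\ref{ex:spin}). Ideals of higher rank give nonconvex QCQPs in matrix variables (Example~\ref{ex:matrix}). All of these may be coupled in one problem.

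\begin{remark}
Several ingredients have precedents. Deducing exactness from the kernel of a dual matrix is standard \cite{BY,WK,AFKY}. Invariant cones have long been used to prove that a lowest eigenvalue is simple \cite{Faris}, and symmetric cones appear in bounded real lemmas \cite{ShenLam}. Criteria for a common invariant cone were studied in \cite{Protasov}, and Jordan subalgebras are used to reduce SDPs in \cite{PP}. Z-forms are the self-adjoint Z-transformations of \cite{SV,GT}.

For matrix algebras, the inequality behind Theorem~\ref{thm:jordan}(i) can also be derived from the Wigner--Yanase--Lieb concavity theorem \cite{WY,Lieb} in Hiai's version for positive maps \cite{Hiai}. An instance of it occurs in quantum optimal transport \cite{DT}. We do not use these concavity theorems. To our knowledge, Theorem~\ref{thm:main}, the characterization of exactness in Theorem~\ref{thm:network}, and Theorem~\ref{thm:jordan}(ii) do not appear in the literature.
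\end{remark}

Section~\ref{sec:prelim} reformulates eligibility and states the classical facts that we use. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:classes} derives concrete eligible classes and proves Theorems~\ref{thm:network} and~\ref{thm:jordan}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} discusses limitations.

\section{SDPRs and dominating solutions}\label{sec:prelim}

We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $\Sym^n_+$ for the positive semidefinite ones, and $\ip{A}{B}=\tr AB$. Quadratic forms are identified with their matrices in an orthonormal basis. All projectors are orthogonal projectors.

For $X,X'\in\Sym^n_+$, we say that $X'$ \emph{dominates} $X$ on $\cA$ if $\ip{A}{X'}\le\ip{A}{X}$ for all $A\in\cA$. A vector $x$ dominates $X$ if $xx^T$ does.

\begin{lemma}\label{lem:dom}
Let $I\in\cA\subseteq\Sym^n$. Then $r(\cA)\le r$ if and only if every $X\in\Sym^n_+$ is dominated on $\cA$ by a matrix of rank at most $r$. Moreover, $\cA$ is eligible if and only if $r(\cA)=1$, and in that case $\eta(\delta)=\zeta(\delta)$ for every $\delta$.
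\end{lemma}

\begin{proof}
A matrix dominating a feasible solution of \eqref{eq:SDPR} is feasible and has no larger objective value. Hence domination by rank $r$ gives $r(\cA)\le r$, and domination by vectors gives $\eta=\zeta$.

Conversely, fix $X\in\Sym^n_+$ and $A_2,\ldots,A_m\in\cA$. Put $A_0=A_1=I$ and $\delta_k=\ip{A_k}{X}$. The feasible region of \eqref{eq:SDPR} is nonempty and compact, so the SDPR is solvable. If $r(\cA)\le r$, or if $r=1$ and $\cA$ is eligible, the feasible matrices of rank at most $r$ form a nonempty compact set. As the finite family varies, these sets have the finite intersection property. Any common point dominates $X$.
\end{proof}

Note that $X'$ dominates $X$ on $\cZ(\cP)$ exactly when
\begin{equation}\label{eq:domP}
\tr X'=\tr X\quad\text{and}\quad\ip{B}{X'}\ge\ip{B}{X}\ \text{ for all }B\in\cP .
\end{equation}

We use two facts about a proper cone $K\subseteq\R^n$ with dual cone $K^*$.
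\begin{description}
\item[(K1)] A matrix that maps $K$ into $K$ has its spectral radius as an eigenvalue \cite[Chapter 1]{BP}.
\item[(K2)] We have $e^{-tA}K\subseteq K$ for all $t\ge0$ if and only if $y^TAx\le0$ whenever $x\in K$, $y\in K^*$ and $y^Tx=0$ \cite{SV}.
\end{description}

We also use the following facts about a Euclidean Jordan algebra $V$ with unit $e$ and an associative inner product \cite[Chapters III and IV]{FK}. A \emph{frame} is an ordered family $c_1,\ldots,c_d$ of orthogonal primitive idempotents with sum $e$, and $d$ is the rank of $V$.
\begin{description}
\item[(J1)] Every element equals $\sum_i\xi_ic_i$ for some frame. The sum of the $c_i$ belonging to a given value of $\xi_i$ is uniquely determined. Orthogonal primitive idempotents extend to a frame. The algebra is the orthogonal sum of its simple ideals, and each primitive idempotent lies in one of them.
\item[(J2)] The cone $K$ of squares is self-dual and homogeneous, and every self-dual homogeneous cone arises in this way. For $x,y\in K$, the conditions $\ip{x}{y}=0$ and $x\circ y=0$ are equivalent.
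\item[(J3)] A frame gives the decomposition $V=\bigoplus_i\R c_i\oplus\bigoplus_{i<j}V_{ij}$, where $V_{ij}=\{z:c_i\circ z=c_j\circ z=z/2\}$. If $V$ is simple and $d\ge2$, all $V_{ij}$ have the same dimension $a\ge1$. The primitive idempotents in $\R c_1\oplus V_{12}\oplus\R c_2$ then form an $a$-dimensional sphere with antipodal map $c\mapsto c_1+c_2-c$.
\item[(J4)] The identity component of the automorphism group of a simple algebra acts transitively on its frames.
\end{description}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Cones without lines}

The key step is a statement of Perron--Frobenius type that needs no invariant cone in $\R^n$.

\begin{lemma}\label{lem:commute}
Let $\cP$ be a multiplicative cone without lines. Let $B_1,\ldots,B_m\in\cP$ and $\lambda_1,\ldots,\lambda_m>0$, and let $P$ be the projector onto the eigenspace of the largest eigenvalue of $\sum_k\lambda_kB_k$. Then the matrices $PB_kP$ commute with one another.
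\end{lemma}

\begin{proof}
Put $B_0=I$ and choose $\lambda_0>0$ so that $B=\sum_{k=0}^m\lambda_kB_k$ is positive definite. After scaling, its largest eigenvalue is $1$. Call any bracketed Jordan product of $B_0,\ldots,B_m$, with repetitions allowed, a monomial. All monomials lie in $\cP$, and their span $J$ is a Jordan algebra.

In an eigenbasis of $B$ with eigenvalues $\beta_i\in(0,1]$, the map $C\mapsto B\circ C$ multiplies the entry $(i,j)$ by $(\beta_i+\beta_j)/2$. Its iterates therefore converge to $C\mapsto PCP$. Hence this last map sends $\cP$ into $\cP$ and $J$ into $J$. In particular $P\in\cP$, and
\[
J'=PJP=\{C\in J:C=PCP\}
\]
is a Jordan algebra with unit $P$. Each element of $J'$ is a linear combination of its spectral projectors for nonzero eigenvalues. These projectors are polynomials in it without constant term, so they lie in $J'$.

We first claim that each $C\in J'$ satisfies
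\begin{equation}\label{eq:interior}
P\pm\varepsilon C\in\cP\quad\text{for all sufficiently small }\varepsilon>0 .
\end{equation}
The matrices with this property form a linear space, so it suffices to treat $C=PMP$ for a monomial $M$, say of degree $l$. Substitute $B$ for every factor of $M$ and expand. This writes $B^l$ as a positive combination of monomials, one of which is $M$. Hence $B^l\pm\varepsilon M\in\cP$ for small $\varepsilon>0$. Multiplying by $P$ on both sides gives \eqref{eq:interior}.

Now let $E\in J'$ be a projector and put $F=P-E$. By \eqref{eq:interior}, $P-\varepsilon F\in\cP$ for some $\varepsilon\in(0,1)$. The powers of this matrix converge to $E$, so $E\in\cP$. It follows that $\cP$ contains every positive semidefinite element of $J'$.

For $C\in J'$, put $Z=ECF+FCE=4\,E\circ(F\circ C)\in J'$. For every real $t$, the matrix $(F+tZ)^2=F+tZ+t^2Z^2$ lies in $\cP$. Hence so does
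\[
E\circ(F+tZ)^2=\tfrac t2Z+t^2\,E\circ Z^2 .
\]
Divide by $|t|$ and let $t\to0$ from either side. We obtain $\pm Z\in\cP$, and so $Z=0$. This means that $C$ commutes with $E$. Since projectors span $J'$, any two elements of $J'$ commute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:dom} and scaling, it suffices to dominate a given $\bar X\in\Sym^n_+$ of trace $1$ by a vector. Fix $B_1,\ldots,B_m\in\cP$ and $\varepsilon>0$. Let $X$ minimize
\begin{equation}\label{eq:penalty}
\sum_{k=1}^m\exp\bigl(-\ip{B_k}{X-\bar X}/\varepsilon\bigr)
\quad\text{subject to }X\in\Sym^n_+,\ \tr X=1 .
\end{equation}
The minimum is at most $m$, so $\ip{B_k}{X}\ge\ip{B_k}{\bar X}-\varepsilon\log m$ for all $k$.

Let $\lambda_k>0$ be the value of the $k$th summand at $X$. By first-order optimality, $X$ maximizes $\ip{\sum_k\lambda_kB_k}{\cdot}$ over the same region. Thus $X=PXP$, with $P$ as in Lemma~\ref{lem:commute}. By that lemma, $\ran P$ has an orthonormal basis $v_1,\ldots,v_l$ in which every $PB_kP$ is diagonal. The vector
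\[
x=\sum_{i=1}^l(v_i^TXv_i)^{1/2}\,v_i
\]
then satisfies $\|x\|=1$ and $x^TB_kx=\ip{B_k}{X}$ for all $k$.

Consequently, the compact sets $\{x:\|x\|=1,\ x^TBx\ge\ip{B}{\bar X}-\varepsilon\}$, indexed by $B\in\cP$ and $\varepsilon>0$, have the finite intersection property. By \eqref{eq:domP}, any common point dominates $\bar X$.
\end{proof}

\subsection{Cones with lines}

\begin{lemma}\label{lem:simple}
Let $J\subseteq\Sym^n$ be a simple Jordan subalgebra of rank $d$ containing $I$. Then $r(J)=\lceil(2\dim J-d)/n\rceil$.
\end{lemma}

\begin{proof}
Since $J$ is a linear space, domination on $J$ means equality on $J$. A matrix $\sum_{j=1}^rx_jx_j^T$ takes the same values on $J$ as the stacked vector $(x_1,\ldots,x_r)$ takes on $I_r\otimes J$. A positive semidefinite matrix of order $rn$ takes the same values on $I_r\otimes J$ as the sum of its diagonal blocks takes on $J$. Hence $r(J)\le r$ if and only if $r(I_r\otimes J)=1$. It therefore suffices to prove that $r(J)=1$ if and only if $n\ge2\dim J-d$. This is clear for $d=1$, so let $d\ge2$.

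A frame $C_1,\ldots,C_d$ of $J$ consists of projectors that decompose $\R^n$ orthogonally. The space $J_{ij}$ of (J3) consists of the elements of $J$ supported on the blocks $(i,j)$ and $(j,i)$. For $0\ne Z\in J_{ij}$ we have $Z^2=\alpha C_i+\beta C_j$, and $\alpha=\beta>0$ because $Z$ commutes with $Z^2$. Thus $Z$ maps $\ran C_j$ bijectively onto $\ran C_i$, and all these ranges have dimension $n/d$. As $\dim J=d+ad(d-1)/2$, the inequality $n\ge2\dim J-d$ reads
\begin{equation}\label{eq:room}
n/d\ge1+a(d-1).
\end{equation}

Assume \eqref{eq:room} and let $X\in\Sym^n_+$. Choose a frame that diagonalizes the orthogonal projection of $X$ onto $J$. Then $X$ is orthogonal to all $J_{ij}$. For $j=1,\ldots,d$ in turn, choose $x_j\in\ran C_j$ with $\|x_j\|^2=\ip{C_j}{X}$ and $x_j\perp J_{ij}x_i$ for all $i<j$. This is possible, because there are at most $a(d-1)$ linear conditions. The vector $\sum_jx_j$ agrees with $X$ on $J$.

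Conversely, suppose that $x$ agrees with $X=I$ on $J$, and put $x_j=C_jx$. Then $x_j\ne0$, and $x^TZx=0$ for all $Z\in J_{ij}$. The subspaces $J_{1j}x_j$ $(2\le j\le d)$ of $\ran C_1$ have dimension $a$ and are orthogonal to $x_1$. They are also orthogonal to each other. Indeed, if $Z\in J_{1i}$ and $Z'\in J_{1j}$ with $i\ne j$, then $Z\circ Z'\in J_{ij}$, and so
\[
(Zx_i)^T(Z'x_j)=x^T(Z\circ Z')x=0 .
\]
This proves \eqref{eq:room}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The space $J=\cP\cap(-\cP)$ satisfies $B\circ C\in J$ for $B\in\cP$ and $C\in J$, so it is a Jordan algebra. Let $E$ be the projector onto the sum of the ranges of its elements. This is the range projector of the sum of the squares of a basis of $J$. Hence $E\in J$, and $J$ is Euclidean with unit $E$.

For $B\in\cP$ we have $E\circ B\in J$. Therefore $(I-E)(E\circ B)=0$, which says that $B$ commutes with $E$. It follows that $EB\in J$ and $B-EB\in\cP$. Thus
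\begin{equation}\label{eq:split}
\cP=J_1\oplus\cdots\oplus J_s\oplus\cP',\qquad \cP'=\{B\in\cP:EB=0\}.
\end{equation}
The summands act on mutually orthogonal subspaces: $J_i$ on the range of its unit, and $\cP'$ on $\ker E$. On $\ker E$, the cone $\cP'$ is multiplicative and contains no line.

By \eqref{eq:domP}, $X'$ dominates $X$ on $\cZ(\cP)$ if and only if its diagonal blocks dominate those of $X$ on $J_1,\ldots,J_s$ and $\cZ(\cP')$, respectively. Positive semidefinite diagonal blocks can be completed to a positive semidefinite matrix of rank at most $r$ if and only if each has rank at most $r$; to do so, stack their factors. The formula now follows from part (i) and Lemmas~\ref{lem:dom} and~\ref{lem:simple}.
\end{proof}

By \eqref{eq:split}, every QCQP in $\cZ(\cP)$ is a horizontal connection, and only the blocks $J_i$ can cause a relaxation gap.

\section{Eligible classes of QCQPs}\label{sec:classes}

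\subsection{QCQPs characterized by traces or by an invariant cone}

For a proper cone $K\subseteq\R^n$, define
\[
\cZ_K=\{A\in\Sym^n:\ y^TAx\le0\text{ whenever }x\in K,\ y\in K^*,\ y^Tx=0\}.
\]

\begin{corollary}\label{cor:trace}
Each of the following sets is eligible.
\begin{description}
\item[(i)] $\cZ(\cP)$, where $\cP\ne\Sym^n$ is a multiplicative cone that spans $\Sym^n$.
\item[(ii)] $\{cI-B_k:c\in\R,\ 0\le k\le m\}$, where $B_0,\ldots,B_m\in\Sym^n$ satisfy $\tr(B_{k_1}\cdots B_{k_l})\ge0$ for all $l$ and all $k_1,\ldots,k_l$.
\item[(iii)] $\cZ_K$, where $K$ is a proper cone.
\end{description}
\end{corollary}

\begin{proof}
(i) The projector $E$ in \eqref{eq:split} commutes with all of $\Sym^n$, so it is $0$ or $I$. If $E=I$, then $\cP$ is a linear space and equals $\Sym^n$. Hence $E=0$, and $\cP$ contains no line.

(ii) Let $\cP$ be the closed convex cone generated by $I$ and the matrices $M+M^T$, where $M$ is a product of the $B_k$. It is multiplicative, and the trace is nonnegative on it. If $\pm B\in\cP$, then $-B^2\in\cP$, and so $B=0$.

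(iii) The cone $\cP=\{B\in\Sym^n:BK\subseteq K\}$ is multiplicative and contains no line. If $A\in\cZ_K$, then $e^{-tA}\in\cP$ for $t\ge0$ by (K2). Hence $A=\lim_{t\downarrow0}(I-e^{-tA})/t\in\cZ(\cP)$.
\end{proof}

Under the sign conditions of class (b), put $B_k=cI-A_k$ with $c$ large. Then each term in the entrywise expansion of $\tr(B_{k_1}\cdots B_{k_l})$ is nonnegative. Part (ii) requires only that the sum of these terms be nonnegative.

Not every multiplicative cone without lines preserves a proper cone. If $B_1,\ldots,B_m$ $(m\ge2)$ are anticommuting symmetric involutions, they generate, together with $I$, such a multiplicative cone. Yet $(B_1B_2)^2=-I$.

A matrix can be used in an equality constraint of the class $\cZ_K$ when it lies in $\cZ_K\cap(-\cZ_K)$.

\begin{proposition}\label{prop:equalities}
For a proper cone $K\subseteq\R^n$, the space $\cZ_K\cap(-\cZ_K)$ has dimension at most $n$. Equality holds if and only if $K$ is self-dual and homogeneous, and then this space is $\cL$.
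\end{proposition}

\begin{proof}
Let $A$ lie in this space. By (K2), $e^{tA}K=K$ for all real $t$. Suppose that $Av=0$ for an interior point $v$ of $K$. Then every $e^{tA}$ preserves the compact neighborhood $(K-v)\cap(v-K)$ of $0$. Since $A$ is symmetric, this forces $A=0$. Thus $A\mapsto Av$ is injective, and the dimension is at most $n$.

If the dimension is $n$, the group generated by the $e^A$ has open orbits in the interior of $K$, so it is transitive there. The symmetric matrices $e^A$ also preserve $K^*$, and the same argument applies to $K^*$. The two interiors meet: otherwise separation gives $h\ne0$ with $h\in K^*$ and $-h\in K$, which is impossible. Hence the interiors are the same orbit, and $K=K^*$ is homogeneous.

Conversely, let $K$ be a cone of squares. The bilinear form $\ip{a}{x\circ y}$ vanishes for orthogonal $x,y\in K$ by (J2). So the space contains $\cL$, which has dimension $n$.
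\end{proof}

\subsection{Coupled connections: proof of Theorem~\ref{thm:network}}

The implication (ii)$\Rightarrow$(iii) is (K1), and (iii)$\Rightarrow$(iv) is immediate.

\medskip\noindent
\emph{Proof of (iv)$\Rightarrow$(i).}
Let $S_{pq}$ be the set of nonnegative combinations of products of walks from $q$ to $p$. Let $\bar S_{pq}$ be its closure, and put $N_{pq}=\bar S_{pq}\cap(-\bar S_{pq})$. The family of cones $\bar S_{pq}$ is closed under products and transposition. The family of linear spaces $N_{pq}$ is stable under multiplication by these cones on either side.

Let $R_p$ be the sum of the ranges of all matrices in $\bigcup_qN_{pq}$. Then $WR_q\subseteq R_p$ for $W\in\cW_{pq}$, so the $R_p$ are all zero or all full. Suppose that they are full. A finite sum $H=\sum_jM_jM_j^T$ with $M_j\in\bigcup_qN_{1q}$ is then positive definite and lies in $N_{11}$. Since $I$ is a polynomial in $H$ without constant term, $I\in N_{11}$. Hence $\bar S_{11}$ is a linear space. A convex set that is dense in a finite-dimensional space equals that space, so $-I\in S_{11}$. This contradicts (iv).

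Thus all $N_{pq}$ are zero. Given blocks of types $\tau(i)$, let $\cP$ consist of the symmetric block matrices whose block $(i,j)$ lies in $\bar S_{\tau(i)\tau(j)}$. This cone is multiplicative and contains no line. All functions \eqref{eq:coupled} belong to $\cZ(\cP)$, so Theorem~\ref{thm:main}(i) gives (i).

\medskip\noindent
\emph{Proof of (i)$\Rightarrow$(ii).}
All walks below start at type $1$. We write $W\omega$ for the walk $\omega$ extended by the weight $W$. For $y\in\R^{n^1}$ put
\[
Q_l(y)=\sum_{\omega\text{ of length }l}\|W_\omega y\|^2 .
\]
Choose a unit vector $v$ that maximizes $(Q_1,Q_2,\ldots)$ lexicographically. It exists because the successive sets of maximizers are nested, nonempty and compact.

Fix $L\ge1$. Take one block for each pair $(\omega,s)$, where $\omega$ has length at most $L$ and $s\in\{1,2\}$. Its type is the end of $\omega$. Let $z_s$ be the vector that equals $W_\omega v$ on each block $(\omega,s)$ and vanishes on the other blocks. By Lemma~\ref{lem:dom}, some vector $(u^{\omega,s})$ dominates $z_1z_1^T+z_2z_2^T$ on the set of all functions \eqref{eq:coupled}. Write $u_s$ for its block at the empty walk. Whenever the expressions are defined,
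\begin{equation}\label{eq:three}
\|u^{\omega,s}\|=\|W_\omega v\|,\qquad
(u^{W\omega,s})^TWu^{\omega,s}\ge\|WW_\omega v\|^2,\qquad
u_1^TWu^{\omega,2}\ge0 .
\end{equation}

We claim that $u^{\omega,s}=W_\omega u_s$. Suppose that this holds for all lengths below $l$, where $1\le l\le L$. Then $u_s$ is a unit vector with $Q_j(u_s)=Q_j(v)$ for $j<l$. For a walk $W\omega$ of length $l$, the first two relations in \eqref{eq:three} and the Cauchy--Schwarz inequality give
\[
\|WW_\omega u_s\|\ge\|WW_\omega v\| .
\]
By the choice of $v$ we have $Q_l(u_s)\le Q_l(v)$, so all these inequalities are equalities. The vectors $u^{W\omega,s}$ and $WW_\omega u_s$ thus have the same norm, and their inner product is at least its square. They are therefore equal, which proves the claim.

The last relation in \eqref{eq:three} now gives $u_1^TW_\omega u_2\ge0$ for all nonempty closed walks of length at most $L$. Let $L\to\infty$ along a subsequence on which $u_1$ and $u_2$ converge. We obtain unit vectors $u_1,u_2$ with this property for all nonempty closed walks.

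Let $K_p$ be the closed convex cone generated by the vectors $W_\omega u_2$, where $\omega$ is nonempty and ends at $p$. Then $WK_q\subseteq K_p$ for $W\in\cW_{pq}$, and $K_1$ lies in the half-space $\{y:u_1^Ty\ge0\}$. The subspaces $K_p\cap(-K_p)$ are invariant and not all full, so they are all zero. The spans of the $K_p$ are also invariant. If they are full, (ii) holds. If they are zero, then $(\R u_2,0,\ldots,0)$ is an invariant family. In that case there is a single type, of dimension one, and all weights vanish, so $K_1=\R_+$ satisfies (ii). \qed

\begin{remark}
The implication (ii)$\Rightarrow$(i) needs neither irreducibility nor finiteness of the scheme. It remains true when each $\gamma_i\|u^i\|^2$ in \eqref{eq:coupled} is replaced by any form in $\cZ_{K_{\tau(i)}}$. Indeed, the resulting functions lie in $\cZ_K$ for $K=\prod_iK_{\tau(i)}$, and Corollary~\ref{cor:trace}(iii) applies.
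\end{remark}

\subsection{QCQPs over a Jordan algebra: proof of Theorem~\ref{thm:jordan}}

Let $K$ be the cone of squares of $V$, and let $K_p=K\cap V_p$. We repeatedly use one consequence of (J1). If $c_i$ are orthogonal primitive idempotents and $\rho_i$ are distinct positive numbers, then
\begin{equation}\label{eq:roots}
x^2=\sum_i\rho_ic_i\quad\Longleftrightarrow\quad x=\sum_i\pm\sqrt{\rho_i}\,c_i .
\end{equation}
Note also that $x$ dominates $\sum_jy_jy_j^T$ on $\cL$ if and only if $x^2=\sum_jy_j^2$.

\begin{lemma}\label{lem:signs}
Let $\cA\supseteq\cL$ be eligible, and let $c,c'$ be orthogonal primitive idempotents. Then the numbers $f(c,c')$, $f\in\cA$, are all nonnegative or all nonpositive.
\end{lemma}

\begin{proof}
A vector dominating $cc^T+4c'c'^T$ has the form $\pm(c+2sc')$ with $s\in\{-1,1\}$, by \eqref{eq:roots}. Domination then says that $sf(c,c')\le0$ for all $f\in\cA$.
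\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jordan}(i)]
By (J1) and (J2), the set of Z-forms is $\cZ_K$. It contains $\cL$ and is eligible by Corollary~\ref{cor:trace}(iii).

Let $x$ dominate $\sum_jy_jy_j^T$ on $\cZ_K$, so that $x^2=\sum_jy_j^2$. Write $x=x_+-x_-$ with orthogonal $x_\pm\in K$. Then $x_++x_-=(x^2)^{1/2}$, and $f(x_++x_-)-f(x)=4f(x_+,x_-)\le0$ for every Z-form $f$. Hence
\begin{equation}\label{eq:sqrt}
f\Bigl(\bigl(\textstyle\sum_jy_j^2\bigr)^{1/2}\Bigr)\le\sum_jf(y_j)\quad\text{for all }f\in\cZ_K .
\end{equation}
This proves the assertion on optimal solutions.

Finally, the Z-form $-\ip{e}{x}^2$ is strictly negative on every pair of primitive idempotents. By Lemma~\ref{lem:signs}, an eligible set containing $\cZ_K$ consists of Z-forms.
\end{proof}

For part (ii) we need the exact shape of the optimal value function. Write $t^+=\max\{t,0\}$.

\begin{lemma}\label{lem:frame}
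Let $\{f\}\cup\cL$ be eligible, and put $\varphi(\rho)=\min\{f(x):x^2=\rho\}$ for $\rho\in K$. For every frame $c_1,\ldots,c_d$ there are signs $s_i\in\{-1,1\}$ with
\begin{equation}\label{eq:balance}
s_is_jf(c_i,c_j)\le0\quad(i\ne j).
\end{equation}
Moreover, for $x=\sum_i\xi_ic_i$ with all $\xi_i\ge0$,
\begin{equation}\label{eq:value}
\varphi(x^2)=f(x)-4\sum_{i<j}\xi_i\xi_j\,f(c_i,c_j)^+ .
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi$ is positively homogeneous. It is subadditive by Lemma~\ref{lem:dom}, applied to matrices $yy^T+y'y'^T$. Hence it is convex. For $\rho\in\R^d_+$ put
\[
\psi(\rho)=\min_{s\in\{-1,1\}^d}f\Bigl(\sum_is_i\sqrt{\rho_i}\,c_i\Bigr).
\]
On the relative interior of each face of $\R^d_+$, both $\psi(\rho)$ and $\varphi(\sum_i\rho_ic_i)$ are continuous, the latter by convexity. By \eqref{eq:roots}, they agree on a dense subset of that relative interior. Thus they agree on all of $\R^d_+$, and $\psi$ is convex.

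Put $h_{ij}=f(c_i,c_j)$, and join $i\ne j$ by an edge if $h_{ij}\ne0$. If \eqref{eq:balance} has no solution, some cycle has an odd number of edges with $h_{ij}>0$. A shortest such cycle has no chord. Label its vertices $1,\ldots,l$ in cyclic order, where $l\ge3$, and set $\rho_i=0$ for $i>l$.

Every choice of signs violates \eqref{eq:balance} on some edge of the cycle, and any single edge can be the only violated one. With $w_{ij}=|h_{ij}|\sqrt{\rho_i\rho_j}$, we therefore have
\[
\psi(\rho)=\sum_ih_{ii}\rho_i-2\sum_{\text{edges}}w_{ij}+4\min_{\text{edges}}w_{ij}.
\]
Fix $\rho_3=\cdots=\rho_l=1$ and a sufficiently small $\rho_1>0$. Let $\rho_2$ vary near $(h_{1l}/h_{12})^2$. There the minimum equals $\sqrt{\rho_1}\min\{|h_{12}|\sqrt{\rho_2},|h_{1l}|\}$, whose derivative jumps downward, while the other terms are smooth. This contradicts convexity and proves \eqref{eq:balance}.

The signs in \eqref{eq:balance} attain the minimum defining $\psi$ for every $\rho$. This gives \eqref{eq:value}.
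\end{proof}

The signs in \eqref{eq:balance} may depend on the frame. The left-hand side of \eqref{eq:value} does not, and this is what drives the classification.

\begin{proof}[Proof of Theorem~\ref{thm:jordan}(ii)]
Suppose first that \eqref{eq:normal} holds. Changing the signs of ideals preserves $x^2$, so we may assume that all $\sigma_p=1$. The forms are then separable, and a matrix $\sum_jy_jy_j^T$ can be dominated one block at a time. On the sum of the ideals outside $T$, use \eqref{eq:sqrt}.

For $p\in T$, let $y_{jp}$ be the component of $y_j$ in $V_p$, and write $\sum_jy_{jp}^2=\rho_1c_1+\rho_2c_2$. Choose $x_p=\sqrt{\rho_1}\,c_1-\sqrt{\rho_2}\,c_2$. Since $-\det$ is a Z-form on $V_p$, inequality \eqref{eq:sqrt} for the elements $(y_{jp}^2)^{1/2}$ gives
\[
\det x_p=-\sqrt{\rho_1\rho_2}\le-\sum_j|\det y_{jp}|\le\sum_j\det y_{jp}.
\]
Thus the set is eligible.

Conversely, suppose that the set is eligible, and put $f=\sum_kf_k$. By Lemma~\ref{lem:dom}, the set $\{f\}\cup\cL$ is eligible. By Lemma~\ref{lem:signs}, for orthogonal primitive idempotents $c,c'$,
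\begin{equation}\label{eq:inherit}
\text{each }f_k(c,c')\text{ is zero or has the sign of }f(c,c').
\end{equation}
Let $G$ be the product of the groups in (J4) for the ideals $V_p$. It is a connected Lie group, and the functions $g\mapsto f(gx,gy)$ are real analytic on it. We use the fact that a finite product of nonzero analytic functions on $G$ cannot vanish on a nonempty open set.

\smallskip
\emph{Step 1: rotating two idempotents.}
Let $c_1,c_2$ be orthogonal primitive idempotents in the same ideal. Let $c$ range over the connected sphere $\Sigma$ in (J3), and put $\bar c=c_1+c_2-c$. Formula \eqref{eq:value} for $x=c+\bar c=c_1+c_2$ shows that
\begin{equation}\label{eq:const}
f(c,\bar c)^+\text{ is constant on }\Sigma .
\end{equation}
The same holds for each $f_k$, since Lemma~\ref{lem:frame} applies to it too.

Let $c_3$ be a primitive idempotent of $V$ orthogonal to $c_1$ and $c_2$. By \eqref{eq:const} and by \eqref{eq:value} for $x=c_1+c_2+c_3$, the sum $f(c,c_3)^++f(\bar c,c_3)^+$ is constant on $\Sigma$. The difference $f(c,c_3)-f(\bar c,c_3)$ changes sign under $c\mapsto\bar c$, so it vanishes somewhere. Hence the constant equals $f(c_1+c_2,c_3)^+$. The identity $\alpha^++\beta^+=(\alpha+\beta)^+$ forces $\alpha\beta\ge0$, so
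\begin{equation}\label{eq:same}
f(c_1,c_3)\,f(c_2,c_3)\ge0 .
\end{equation}

\smallskip
\emph{Step 2: the exceptional ideals.}
Let $T$ be the set of $p$ for which $V_p$ contains orthogonal primitive idempotents $c_1,c_2$ with $f(c_1,c_2)>0$. Take such a pair, and let $c_3$ be as in Step~1. In \eqref{eq:balance} we must have $s_1s_2=-1$, so $f(c_1,c_3)f(c_2,c_3)\le0$. By \eqref{eq:same}, this product is zero. The same argument applies to $gc_1,gc_2,gc_3$ for all $g\in G$ near the identity. Hence, for $i=1$ or $i=2$,
\[
f(gc_i,gc_3)=0\quad\text{for all }g\in G .
\]

If $V_p$ had rank at least three, we could take $c_3\in V_p$. By (J4), $f$ would then vanish on all orthogonal pairs of primitive idempotents of $V_p$, a contradiction. So $V_p$ has rank two.

Taking $c_3\in V_q$ with $q\ne p$ shows that $f$ vanishes on all pairs of primitive idempotents from $V_p\times V_q$. By \eqref{eq:inherit}, every $f_k$ vanishes on $V_p\times V_q$.

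By \eqref{eq:const}, $f(c,\bar c)>0$ for every frame $c,\bar c$ of $V_p$. So $f_k(c,\bar c)\ge0$ by \eqref{eq:inherit}, and by \eqref{eq:const} this number is a constant $\alpha_{kp}/2$. The bilinear form of $\det$ equals $1/2$ on every frame. Thus $f_k-\alpha_{kp}\det$ and its negative are both Z-forms on $V_p$. By Proposition~\ref{prop:equalities}, this difference equals $\ip{a_{kp}}{x_p^2}$ for some $a_{kp}\in V_p$.

\smallskip
\emph{Step 3: two different ideals.}
Let $p\ne q$, and let $c'\in V_q$ be a primitive idempotent. Write $f(\cdot,c')=\ip{b}{\cdot}$ on $V_p$, and apply \eqref{eq:same} to a frame of $V_p$ that diagonalizes $b$. This shows that $f(\cdot,c')$ does not take both signs on $K_p$. The same holds with $p$ and $q$ exchanged.

Suppose that $f$ takes both signs on $K_p\times K_q$. Then there are primitive idempotents $c',c''\in V_q$ such that $f(\cdot,c')\ge0\ge f(\cdot,c'')$ on $K_p$, with neither functional zero. By analyticity, both are nonzero at some primitive idempotent $c\in V_p$. Then $f(c,\cdot)$ takes both signs on $K_q$, a contradiction. Hence $f$ is nonnegative or nonpositive on all of $K_p\times K_q$.

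\smallskip
\emph{Step 4: choosing the signs.}
By analyticity, we can choose primitive idempotents $c_p\in V_p$ such that $f(c_p,c_q)\ne0$ whenever $p\ne q$ and $f$ is nonzero on $V_p\times V_q$. Extend them to a frame of $V$, and let $\sigma_p$ be the sign that \eqref{eq:balance} assigns to $c_p$. By Step~3, $\sigma_p\sigma_qf\le0$ on $K_p\times K_q$ for $p\ne q$.

For $p\notin T$, the form $f$ is nonpositive on orthogonal primitive idempotents of $V_p$, by the definition of $T$. So after the change of signs, $f$ is a Z-form on $\bigoplus_{p\notin T}V_p$. By \eqref{eq:inherit}, so is every $f_k$. Together with Step~2, this gives \eqref{eq:normal}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Convex forms and coupled spheres]\label{ex:spin}
Let $V=\R\times\R^\nu$ with $(t,w)^2=(t^2+\|w\|^2,\,2tw)$. The frames are the pairs $\frac12(1,\pm\theta)$ with $\|\theta\|=1$. Modulo $\cL$, every quadratic form equals $w^TQw$, whose bilinear form takes the value $-\theta^TQ\theta/4$ on such a frame. Hence the Z-forms are
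\[
w^TQw+t\,b^Tw+\gamma(t^2+\|w\|^2),\qquad Q\in\Sym^\nu_+,\ b\in\R^\nu,\ \gamma\in\R .
\]
Rescaling $w$ replaces the last term by $\gamma(t^2+\varepsilon\|w\|^2)$. As $\varepsilon\to0$, we obtain the homogenized convex quadratic functions of class (a).

Now take several blocks $(t_i,w_i)$. Let the objective and each constraint be a sum of such Z-forms and of cross terms
\[
-\beta_{ij}t_it_j-w_i^TR_{ij}w_j,\qquad\|R_{ij}\|_2\le\beta_{ij}.
\]
These sums are Z-forms on the product algebra, so the SDPR is exact on any graph. No sign or cycle condition is imposed on the $R_{ij}$ or on the vectors $b$, and the sphere constraints $t_i^2+\|w_i\|^2=1$ are allowed.

Let $r_i$ and $z_i$ be the relaxed values of $t_i^2+\|w_i\|^2$ and $2t_iw_i$ at an optimal solution of the SDPR. An optimal solution of the QCQP is
\[
t_i=\Bigl(\tfrac12\bigl(r_i+\sqrt{r_i^2-\|z_i\|^2}\,\bigr)\Bigr)^{1/2},\qquad w_i=\frac{z_i}{2t_i},
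\]
with $(t_i,w_i)=0$ when $r_i=0$.
\end{example}

\begin{example}[Matrix variables]\label{ex:matrix}
Let the variables be $U_i\in\Sym^{d_i}$. Let the objective and each constraint be a sum of terms
\[
\tr(HU_i^2),\qquad-\tr(U_iGU_jG^T),\qquad-\tr(CU_i),
\]
where $H$ is symmetric, $G$ is arbitrary, $C$ is positive semidefinite, and $i=j$ is allowed. After homogenization these are Z-forms on $\R\oplus\bigoplus_i\Sym^{d_i}$, because $\tr(vv^TGww^TG^T)=(v^TGw)^2$. The SDPR is therefore exact for any number of constraints, including arbitrary linear equations in the $U_i^2$.

If some $d_i\ge2$, no linear change of variables takes this class into class (b). Equality constraints in class (b) are diagonal. Here they include the identity and matrices that do not commute, so no congruence diagonalizes them all.
\end{example}

\begin{example}[Acute data]
Let $D_0,\ldots,D_m\subseteq\R^n$ be finite sets such that $a^Ta'\ge0$ for all $a,a'$ in their union. Put $B_k=\sum_{a\in D_k}aa^T$, and consider
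\[
\max\{x^TB_0x:\ \|x\|=1,\ x^TB_kx\ge\delta_k\ (1\le k\le m)\}.
\]
This asks for a leading uncentered principal component with a guarantee for each of $m$ groups. The trace of a product of the $B_k$ is a sum of products of inner products, so it is nonnegative. By Corollary~\ref{cor:trace}(ii), with the zero matrix added to the list, the SDPR is exact for all $m$ and $\delta$. Vectors with nonnegative inner products need not embed isometrically in a nonnegative orthant of any dimension \cite{GW}, so they cannot in general be rotated into nonnegative data.
\end{example}

\begin{example}[Sums of walks are needed]
Take one type, of dimension three, and let the weights be the $24$ rotations of a cube. This scheme is irreducible. The product of every walk is a rotation of $\R^3$, so it has its spectral radius $1$ as an eigenvalue. However,
\[
\diag(1,-1,-1)+\diag(-1,1,-1)+\diag(-1,-1,1)=-I .
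\]
By Theorem~\ref{thm:network}, some coupled connection has an inexact SDPR. For matrix weights, unlike scalar weights, it is therefore not enough to check the spectral condition on one closed walk at a time.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Exactness for the sign-pattern class is an instance of an algebraic fact: a closed convex cone of symmetric matrices that contains the identity, is closed under the Jordan product and has no lines always gives an eligible class. Each such class supplies blocks for the horizontal connection of \cite{KKA}. Theorems~\ref{thm:network} and~\ref{thm:jordan} determine, in their respective settings, which couplings between blocks preserve exactness.

The results have limits. They do not describe all QCQPs that are exact at every right-hand side: class (c) is not covered, and class (a) appears only as a limit. The necessity in Theorem~\ref{thm:network} assumes irreducibility and concerns all networks built from a scheme, so a particular network may be exact under weaker conditions. Finally, we give no algorithm for deciding whether given matrices lie in $\cZ(\cP)$ for some multiplicative cone $\cP$ without lines.

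\end{document}
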